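\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bz}{\boldsymbol{0}}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\ical}{\mathcal{I}}
\newcommand{\dcal}{\mathcal{D}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\mcal}{\mathcal{M}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\title[Zero constraints of bi-directed graph models]{An elementary derivation
of the zero constraints of bi-directed graph models for categorical data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
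Lupparelli, Marchetti and Bergsma showed that a positive discrete distribution
belongs to a bi-directed graph model exactly when its multivariate logistic
parameters vanish on the disconnected sets of the graph. We prove this from the
definitions by one short induction, whose only analytic ingredient is that the
logarithm is strictly increasing. Kauermann's independence lemma, the
invertibility of the parameterization and the theory of exponential families are
not used. The first is a special case, and the second follows from a similar
calculation.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the constraints that describe graphical models of marginal
independence in a contingency table. The graphs are the covariance graphs of
\citet{cw93}, now usually drawn with bi-directed edges, and their Markov
properties are due to \citet{kau96} and \citet{ric03}. For instance, the 4-chain
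\[
1\longleftrightarrow 2\longleftrightarrow 3\longleftrightarrow 4
\]
states that $X_1$ is independent of $(X_3,X_4)$ and that $X_4$ is independent of
$(X_1,X_2)$.

For binary variables, \citet{dr08} describe these models by multiplicative
equations in marginal probabilities. The main result of \citet{lmb09},
Proposition~3 in the arXiv version whose numbering we follow, is a linear
description valid for any numbers of categories. In the multivariate logistic
parameterization of \citet{gm95}, the model is obtained by equating to zero the
parameters of the disconnected sets. Their proof has three stages. A lemma of
\citet{kau97}, which is quoted and which contains the analytic difficulty, treats
the independence of two random vectors. This is extended to several vectors, and
the resulting lists of constraints are then merged over the disconnected sets.

Later work placed the result in wider settings. \citet{rbn10} and \citet{flm10}
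study lists of conditional independencies within the theory of \citet{br02}. That
theory rests on the mixed parameterization of exponential families \citep{bn78};
see the survey by \citet{rb23}. \citet{er13} prove a theorem for acyclic directed
mixed graphs which contains the bi-directed case. They use a factorization theorem
for those graphs and a lemma that recovers a distribution from its lower margins
and its highest interactions.

We show that no distribution has to be recovered from its parameters. For a
disconnected set $D$, the two tables to be compared are already at hand: the margin
$p_D$ and the product $q$ of the margins of its components. By induction they have
the same proper margins, and the zero constraint on $D$ then gives
\[
\sum (p_D-q)(\log p_D-\log q)=0 .
\]
No term is negative, so $p_D=q$.

The ingredients are classical. The sum is the divergence of \citet{jef46}. That
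margins and complementary interactions determine a positive table is the uniqueness
principle of log-linear analysis \citep{bir63,hab73}, and proving such uniqueness
with a divergence is a familiar device; see \citet{csi75}. Induction over margins
is used by \citet{br02} and \citet{er13}. An inductive comparison with a product is
used by \citet{rlr13} for a different family of parameters, the log-mean linear
ones. Our contribution is to combine these ideas directly on the graph, so that the
intermediate results are no longer needed.

Sections~\ref{sec.bid} and~\ref{sec.mar} define the models and the parameters.
Section~\ref{sec.par} proves the theorem for both parameterizations of
\citet{lmb09}; the whole argument consists of Lemma~\ref{lem.low} and
Proposition~\ref{prop.main}. In Section~\ref{sec.smo}, on which nothing earlier
depends, we verify that the parameters are smooth coordinates.
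Section~\ref{sec.dis} closes with a comparison with the earlier proofs.

\section{Bi-directed graphs and their discrete models}\label{sec.bid}

Let $G=(V,E)$ be a finite graph with bi-directed edges. A nonempty set
$D\subseteq V$ is \emph{connected} or \emph{disconnected} according to the subgraph
that it induces, and its \emph{components} are its maximal connected subsets. We
write $\ccal$ and $\dcal$ for the classes of connected and of disconnected sets.

Each node $v$ carries a variable $X_v$ with levels $\ical_v=\{1,\dots,b_v\}$. For
$M\subseteq V$, the table $\ical_M=\prod_{v\in M}\ical_v$ has cells
$\bi_M=(i_v,v\in M)$. The \emph{margin} $u_M$ of a real function $u$ on $\ical_V$
is obtained by summing over the coordinates outside $M$. A function on a marginal
table is also regarded as a function on any larger table. Throughout, $p$ is a
strictly positive probability function on $\ical_V$; in particular $p_\emptyset=1$.

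\begin{defn}\label{def.model}
The distribution $p$ belongs to the \emph{bi-directed graph model} of $G$ if every
$D\in\dcal$, with components $C_1,\dots,C_r$, satisfies
\begin{equation}\label{eq.fact}
p_D=p_{C_1}\cdots p_{C_r}.
\end{equation}
\end{defn}

This is the connected set Markov property of \citet{ric03}, in the form taken as
the definition by \citet{lmb09}. Observe that \eqref{eq.fact} holds trivially when
$D$ is connected ($r=1$) or empty ($r=0$).

\begin{example}\label{ex.chain}
Write $134$ for $\{1,3,4\}$, and similarly for other sets. In the 4-chain the
disconnected sets are $13$, $14$, $24$, $124$ and $134$. The last two give
$p_{124}=p_{12}p_4$ and $p_{134}=p_1p_{34}$, from which the other three equations
follow by summation.
\end{example}

\section{Marginal log-linear parameters}\label{sec.mar}

Take $\bi^*=(1,\dots,1)$ as the baseline cell. For a function $f$ on $\ical_M$ and
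a set $L\subseteq M$, put
\begin{equation}\label{eq.delta}
(\delta_Lf)(\bi_L)=\sum_{A\subseteq L}(-1)^{|L\setminus A|}
f(\bi_A,\bi^*_{M\setminus A}).
\end{equation}
If $i_v=1$ for some $v\in L$, the terms indexed by $A$ and $A\cup\{v\}$, with
$v\notin A$, cancel. Thus the function $\delta_Lf$ may be identified with the vector
of its values at the $\prod_{v\in L}(b_v-1)$ cells having no coordinate equal to~1.
For $\emptyset\neq L\subseteq M$, the \emph{marginal log-linear parameters} and the
\emph{multivariate logistic parameters} are, respectively,
\[
\bl^M_L=\delta_L\log p_M ,\qquad \be^M=\bl^M_M .
\]

We say that a function on $\ical_M$ is \emph{of lower order} if it is a sum of
functions each of which is free of some coordinate $i_v$, $v\in M$. The next lemma
records the usual meaning of a vanishing highest interaction.

\begin{lemma}\label{lem.low}
For nonempty $M$, we have $\be^M=\bz$ if and only if $\log p_M$ is of lower order.
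\end{lemma}

\begin{proof}
Take $L=M$ in \eqref{eq.delta}. The term with $A=M$ is $f$ itself and every other
term is free of some coordinate, so $\delta_Mf=0$ implies that $f$ is of lower
order. Conversely, if $f$ is free of $i_v$, the terms indexed by $A$ and
$A\cup\{v\}$ cancel. By linearity, $\delta_Mf=0$ for every $f$ of lower order.
\end{proof}

Parameters from several margins are assembled as in \citet{br02}.

\begin{defn}\label{def.hier}
A sequence $\mcal=(M_1,\dots,M_s)$ of nonempty subsets of $V$ is
\emph{non-decreasing} if no member is contained in an earlier one. Given such a
sequence with $M_s=V$, let $\lcal_j$ consist of the nonempty subsets of $M_j$ that
lie in no earlier member. The \emph{hierarchical and complete parameterization}
generated by $\mcal$ is $\bl=(\bl^{M_j}_L:\ 1\le j\le s,\ L\in\lcal_j)$.
\end{defn}

Every nonempty $L\subseteq V$ belongs to exactly one $\lcal_j$. If $\mcal$ lists all
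the nonempty subsets of $V$, then $\lcal_j=\{M_j\}$ and $\bl$ is the multivariate
logistic parameterization.

\section{Zero constraints of bi-directed graph models}\label{sec.par}

\subsection{Constraints on the multivariate logistic parameters}

We can now prove the theorem of \citet[Proposition~3]{lmb09}.

\begin{prop}\label{prop.main}
A strictly positive distribution $p$ belongs to the bi-directed graph model of $G$
if and only if $\be^D=\bz$ for every $D\in\dcal$.
\end{prop}

\begin{proof}
For a disconnected set $D$ with components $C_1,\dots,C_r$, write
$q=p_{C_1}\cdots p_{C_r}$. Since $r\ge2$, the function $\log q=\sum_k\log p_{C_k}$
is of lower order on $\ical_D$. Hence $p_D=q$ implies $\be^D=\bz$, by
Lemma~\ref{lem.low}.

Conversely, assume all the constraints. We prove \eqref{eq.fact} for every
$D\subseteq V$ by induction on $|D|$, and we may suppose that $D$ is disconnected.
Let $v\in D$, say $v\in C_1$. The components of $D\setminus\{v\}$ are those of
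$C_1\setminus\{v\}$ together with $C_2,\dots,C_r$. The induction hypothesis for
$D\setminus\{v\}$ and for $C_1\setminus\{v\}$ therefore gives
\[
\sum_{i_v}p_D=p_{D\setminus\{v\}}
=p_{C_1\setminus\{v\}}\,p_{C_2}\cdots p_{C_r}=\sum_{i_v}q .
\]
Summing first over $i_v$, we see that $\sum_{\bi_D}(p_D-q)g=0$ whenever $g$ is free
of $i_v$. As $v$ was arbitrary, this holds for every $g$ of lower order. Now
$\log q$ is of lower order, and so is $\log p_D$ by Lemma~\ref{lem.low}. Thus
\begin{equation}\label{eq.key}
\sum_{\bi_D}(p_D-q)(\log p_D-\log q)=0 .
\end{equation}
The logarithm is strictly increasing, so a term of this sum is positive at any cell
where $p_D\ne q$, and zero at the other cells. Hence $p_D=q$.
\end{proof}

\begin{example}
In the 4-chain, take $D=134$ and $q=p_1p_{34}$. The two-way margins of $q$ are
$p_1p_3$, $p_1p_4$ and $p_{34}$. They agree with those of $p_{134}$, because the sets
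$13$ and $14$ have already been treated. The constraint $\be^{134}=\bz$ makes
$\log(p_{134}/q)$ a sum of functions of two variables. It therefore has the same
mean under both distributions, which is \eqref{eq.key}. The earlier steps are needed:
if $p_{134}=p_{13}p_4$ with $X_1$ and $X_3$ dependent, then $\be^{134}=\bz$ but
$p_{134}\neq q$.
\end{example}

The two results from which \citet{lmb09} derive the theorem are now special cases.
The following is their Proposition~2, and for $r=2$ it is the lemma that they quote
from \citet{kau97}.

\begin{prop}\label{prop.ind}
Let $\{C_1,\dots,C_r\}$ be a partition of $D\subseteq V$. Then
$X_{C_1}\ci\cdots\ci X_{C_r}$ if and only if $\be^M=\bz$ for every $M\subseteq D$
that meets at least two classes.
\end{prop}

\begin{proof}
Apply Proposition~\ref{prop.main} to $p_D$ and to the graph on $D$ in which two
nodes are adjacent when they lie in the same class. The components of $M\subseteq D$
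are the nonempty sets $M\cap C_k$. So the disconnected sets are those in the
statement, and the model consists of the equation $p_D=p_{C_1}\cdots p_{C_r}$ and of
equations obtained from it by summation.
\end{proof}

\subsection{Constraints on the disconnected set parameters}

Let $\mcal_G$ list the disconnected sets of $G$ in any non-decreasing order, followed
by $V$ if $V$ is connected. It generates the \emph{disconnected set parameterization}
of \citet{lmb09}. Their Proposition~6 is the second form of the theorem.

\begin{prop}\label{prop.disc}
Whichever order is chosen, the parameterization generated by $\mcal_G$ contains
$\bl^D_D$ for each $D\in\dcal$. A strictly positive distribution belongs to the model
of $G$ if and only if all these parameters vanish.
\end{prop}

\begin{proof}
Each $D\in\dcal$ is a member $M_j$ of $\mcal_G$ and lies in no earlier member, so
$D\in\lcal_j$. Its parameter is $\bl^D_D=\be^D$, and Proposition~\ref{prop.main}
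applies.
\end{proof}

\section{Smoothness of the parameterizations}\label{sec.smo}

For likelihood inference one also wants the unconstrained parameters to be smooth
coordinates on the model. Here \citet{lmb09} quote a theorem of \citet{br02}. We
prove it by a sum like \eqref{eq.key}, so that this part of the subject also needs
no exponential family theory. Let $t=|\ical_V|$, and let $\Delta_V$ be the
$(t-1)$-dimensional simplex of strictly positive distributions.

\begin{prop}\label{prop.smooth}
Every hierarchical and complete parameterization is a diffeomorphism from $\Delta_V$
onto an open subset of $\mathbf{R}^{t-1}$.
\end{prop}

\begin{proof}
Any function $f$ on $\ical_M$ satisfies $f=\sum_{L\subseteq M}\delta_Lf$. Indeed, on
inserting \eqref{eq.delta}, the term indexed by $A$ receives the coefficient
$\sum_{L:\,A\subseteq L\subseteq M}(-1)^{|L\setminus A|}$, which is $1$ for $A=M$ and
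$0$ otherwise.

Let $u$ be a function on $\ical_V$ with sum zero. Suppose that for each $j$ there is
a function $f_j$ on $\ical_{M_j}$ that has the same sign as $u_{M_j}$ at every cell
and satisfies $\delta_Lf_j=0$ for all $L\in\lcal_j$. We claim that $u=0$. If not,
since $M_s=V$, there is a first $j$ for which $u_{M_j}$ is not identically zero, and
\[
0<\sum_{\bi_{M_j}}u_{M_j}f_j
=\sum_{L\subseteq M_j}\ \sum_{\bi_L}u_L\,\delta_Lf_j .
\]
For $L\in\lcal_j$ we have $\delta_Lf_j=0$. Any other $L$ is empty or lies in an
earlier margin, so that $u_L=0$. The right side is thus zero, a contradiction.

If $\bl(p)=\bl(p')$, the claim applies to $u=p-p'$ and
$f_j=\log p_{M_j}-\log p'_{M_j}$. So the smooth map $\bl$ is injective. If its
derivative at $p$ vanishes in a direction $u$ with sum zero, the claim applies to
$f_j=u_{M_j}/p_{M_j}$, which is the derivative of $\log p_{M_j}$ in that direction.
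So the derivative is injective too. Finally, $\bl$ has
$\sum_{L\neq\emptyset}\prod_{v\in L}(b_v-1)=t-1$ coordinates, and the inverse function
theorem completes the proof.
\end{proof}

By Propositions~\ref{prop.main} and~\ref{prop.disc}, either parameterization
therefore maps the model onto an open subset of a coordinate subspace. This subset is
nonempty, because the uniform distribution is in the model. Hence the model is a
smooth manifold of dimension $\sum_{C\in\ccal}\prod_{v\in C}(b_v-1)$, with the
parameters of the connected sets as global coordinates.

\begin{example}
For four binary variables, each of the five disconnected sets of
Example~\ref{ex.chain} removes one of the 15 parameters. The 4-chain model has
dimension 10, and its test of fit has 5 degrees of freedom.
\end{example}

\section{Discussion}\label{sec.dis}

Propositions~\ref{prop.main} and~\ref{prop.disc} have the same scope as the original
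statements: any bi-directed graph, any finite numbers of levels and any strictly
positive distribution. The proof is simpler in three respects.
\begin{itemize}
\item[(a)] There is no passage from two vectors to several vectors and then to a
graph. An arbitrary graph is handled by the same steps that our argument would need
for Kauermann's lemma alone. We take that lemma as stated by \citet{lmb09}, and claim
no novelty for the argument in this special case.
\item[(b)] No parameterization is inverted. The approaches through \citet{br02} or
\citet{er13} cover more models, but they first establish that margins and
interactions parameterize a table. Here only the equality of two given tables is at
issue, and \eqref{eq.key} settles it.
\item[(c)] Lemma~\ref{lem.low} and Proposition~\ref{prop.main} use only finite sums.
They involve no derivative, convexity argument or iterative scaling, and not even
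M\"obius inversion.
\end{itemize}

The proof by \citet{rlr13} for binary log-mean linear parameters is also elementary.
There each step of the induction involves one new probability, for which the
constraint can be solved explicitly. The constraint $\be^D=\bz$ involves all the cells
of the table $\ical_D$, and the multivariate logistic transformation has in general
no explicit inverse. Equation \eqref{eq.key} takes the place of that explicit step.

The argument does not describe the range of the parameters, and so it has no bearing
on the questions about variation independence raised by \citet{lmb09}.

\begin{thebibliography}{99}
\small

\bibitem[Barndorff-Nielsen(1978)]{bn78}
Barndorff-Nielsen, O. (1978). \emph{Information and exponential families in
statistical theory}. Wiley, Chichester.

\bibitem[Bergsma and Rudas(2002)]{br02}
Bergsma, W. P. and Rudas, T. (2002). Marginal models for categorical data.
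\emph{Ann. Statist.} \textbf{30}, 140--159.

\bibitem[Birch(1963)]{bir63}
Birch, M. W. (1963). Maximum likelihood in three-way contingency tables.
\emph{J. Roy. Statist. Soc. Ser. B} \textbf{25}, 220--233.

\bibitem[Cox and Wermuth(1993)]{cw93}
Cox, D. R. and Wermuth, N. (1993). Linear dependencies represented by chain graphs.
\emph{Statist. Sci.} \textbf{8}, 204--218.

\bibitem[Csisz\'ar(1975)]{csi75}
Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and
minimization problems. \emph{Ann. Probab.} \textbf{3}, 146--158.

\bibitem[Drton and Richardson(2008)]{dr08}
Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence.
\emph{J. Roy. Statist. Soc. Ser. B} \textbf{70}, 287--309.

\bibitem[Evans and Richardson(2013)]{er13}
Evans, R. J. and Richardson, T. S. (2013). Marginal log-linear parameters for
graphical Markov models. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{75}, 743--768.

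\bibitem[Forcina et~al.(2010)]{flm10}
Forcina, A., Lupparelli, M. and Marchetti, G. M. (2010). Marginal parameterizations
of discrete models defined by a set of conditional independencies.
\emph{J. Multivariate Anal.} \textbf{101}, 2519--2527.

\bibitem[Glonek and McCullagh(1995)]{gm95}
Glonek, G. F. V. and McCullagh, P. (1995). Multivariate logistic models.
\emph{J. Roy. Statist. Soc. Ser. B} \textbf{57}, 533--546.

\bibitem[Haberman(1973)]{hab73}
Haberman, S. J. (1973). Log-linear models for frequency data: sufficient statistics
and likelihood equations. \emph{Ann. Statist.} \textbf{1}, 617--632.

\bibitem[Jeffreys(1946)]{jef46}
Jeffreys, H. (1946). An invariant form for the prior probability in estimation
problems. \emph{Proc. Roy. Soc. London Ser. A} \textbf{186}, 453--461.

\bibitem[Kauermann(1996)]{kau96}
Kauermann, G. (1996). On a dualization of graphical Gaussian models.
\emph{Scand. J. Statist.} \textbf{23}, 105--116.

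\bibitem[Kauermann(1997)]{kau97}
Kauermann, G. (1997). A note on multivariate logistic models for contingency tables.
\emph{Austral. J. Statist.} \textbf{39}, 261--276.

\bibitem[Lupparelli et~al.(2009)]{lmb09}
Lupparelli, M., Marchetti, G. M. and Bergsma, W. P. (2009). Parameterizations and
fitting of bi-directed graph models to categorical data. \emph{Scand. J. Statist.}
\textbf{36}, 559--576. arXiv:0801.1440 (January 2008).

\bibitem[Richardson(2003)]{ric03}
Richardson, T. S. (2003). Markov properties for acyclic directed mixed graphs.
\emph{Scand. J. Statist.} \textbf{30}, 145--157.

\bibitem[Roverato et~al.(2013)]{rlr13}
Roverato, A., Lupparelli, M. and La Rocca, L. (2013). Log-mean linear models for
binary data. \emph{Biometrika} \textbf{100}, 485--494.

\bibitem[Rudas and Bergsma(2023)]{rb23}
Rudas, T. and Bergsma, W. P. (2023). Marginal models: an overview. arXiv:2304.03380.

\bibitem[Rudas et~al.(2010)]{rbn10}
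Rudas, T., Bergsma, W. P. and N\'emeth, R. (2010). Marginal log-linear
parameterization of conditional independence models. \emph{Biometrika} \textbf{97},
1006--1012.

\end{thebibliography}
\end{document}
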